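\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}[1]{\hat C^{\textnormal{#1}}}
\newcommand{\lex}{\hat\lambda_{\mathrm{ex}}}
\newcommand{\lid}{\hat\lambda_{\mathrm{iid}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Removing the overcoverage of cross-conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gr2025} constructed subsets of the modified cross-conformal prediction set that retain its coverage guarantee of $1-2\alpha$. With a stable algorithm, these subsets still have asymptotic coverage at least $1-3\alpha/2$. We construct sets that are always contained in theirs, have the same finite-sample guarantee for exchangeable data and any symmetric algorithm, and have coverage tending to exactly $1-2\alpha$ under stability. For iid data, a second construction achieves this with one additional model fit. When the numbers of folds and of additional fits grow, stability is unnecessary: the coverage tends to $1-2\alpha$ uniformly over all distributions and algorithms with untied scores. In that regime, we also show that no valid subset based only on the usual out-of-fold scores can pass $1-3\alpha/2$, even for a constant algorithm.
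\end{abstract}

\section{Introduction}
Cross-conformal prediction \citep{vovk2015} uses every observation both to fit a model and to calibrate it. The sample is cut into $K$ folds, each fold supplies a conformal p-value for a candidate response, and the p-values are averaged. Keeping the candidates whose average exceeds $\alpha$ gives coverage at least $1-2\alpha$ \citep{vovk2018}. The actual coverage is often much higher, so the set is larger than its guarantee requires.

\citet{gr2025} showed that some candidates can be removed for free. They used the exchangeability of the p-values and an independent uniform variable to obtain smaller sets with the same guarantee. For a stable algorithm, this raises the miscoverage from about $\alpha$ to about $3\alpha/2$. The remaining $\alpha/2$ is visible in their real-data experiments: at $\alpha=0.1$, their smallest sets cover about $85\%$ of the time and are often longer than split conformal sets of level $2\alpha$. With unstable algorithms the comparison can go the other way. One would therefore like a set that never exceeds theirs and that also uses the full allowance of $2\alpha$.

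We construct such sets. The known guarantees come from Markov's inequality applied to a transformation of the p-values, and the inequality is loose when the transformed average overshoots its threshold. Additional model fits allow us to certify this overshoot from the training data. We then multiply the transformed p-values by a factor that the overshoot pays for. The occasional failure of the certificate is absorbed by a margin of about $K/n$, which comes from the discreteness of conformal p-values. As a result, the guarantee has no remainder term and assumes no stability. The gain in size is a large-sample one; see Remark~\ref{rem:size}.

Section~\ref{sec:setup} fixes notation and reviews the literature. Section~\ref{sec:known} recalls the existing sets and identifies their limitation. The new sets and their coverage are the subject of Section~\ref{sec:new}, and Section~\ref{sec:size} computes their limiting length. All proofs are in Appendix~\ref{sec:proofs}.

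\section{Problem setup and related work}\label{sec:setup}
Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $i\in[n+1]$, be exchangeable. We observe $Z_1,\dots,Z_n$ and $X_{n+1}$, and seek a set containing $Y_{n+1}$. Write $\D_I=(Z_i:i\in I)$. The score $s(z;\D)$ measures how poorly $z$ agrees with a model fitted to $\D$, and does not depend on the order of the points in $\D$.

Throughout, $n=Km$ with $K\ge2$, and $I_1,\dots,I_K$ is a uniformly random ordered partition of $[n]$ into folds of size $m$. The fold containing $i$ is $I_{k(i)}$. We assume
\[
0<\alpha\le 1/2,\qquad a:=\alpha(m+1)\ge1 .
\]
All index sets are drawn independently of the data, and $U\sim\mathrm{Unif}(0,1)$ is independent of everything else. We say that there are \emph{no ties} if the scores $s(Z_i;\D_{[n]\setminus I_1})$, $i\in I_1\cup\{n+1\}$, are almost surely distinct. None of our lower bounds on coverage needs this condition.

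\subsection{Related work}
The results we improve are Theorems 4.4, 4.6 and 4.7 of \citet{gr2025}. They rest on the merging rules of \citet{gwr2025} and the versions of Markov's inequality in \citet{rm2026}. Truncating the p-values before averaging gives a further known improvement \citep{vww2022,gwr2025}. \citet{li2026} proved that, for $K\ge3$, the randomized truncated rule is pointwise the most powerful among tests that keep the rejections of the deterministic truncated rule and are valid under arbitrary dependence. Our sets improve on the truncated rules too, which is possible because they use more than the $K$ p-values.

\citet{barber2021} obtained guarantees for large $K$, and \citet{g2026} extended randomization to that regime and to the jackknife+. \citet{lei2025} studies the limiting coverage of ordinary cross-conformal prediction under stability. Cross-conformal e-prediction \citep[see][]{vovk2026} is another route to validity, but its sets need not lie inside the cross-conformal set.

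Multiplying an e-value by a factor that exploits the slack in Markov's inequality is the \emph{boosting} of \citet{wr2022}, developed further by \citet{lr2024}. Avoiding overshoot is the theme of \citet{fr2024} in sequential testing. We borrow both ideas. Here the slack depends on the unknown joint behavior of $K$ models at a new point, and no training point is held out from more than one of them. Lemma~\ref{lem:sample} is a classical fact about sampling without replacement, close to the stability of bagging \citep{soloff2024}. The unstable algorithm used for Proposition~\ref{prop:barrier} relies on modular sums, as do the examples of \citet{bb2023}.

\section{Known variants of cross-conformal prediction}\label{sec:known}
\subsection{Exchangeable and randomized variants}
The p-value from fold $k$ is
\begin{equation}\label{eq:p}
P_k(y)=\frac{1+\sum_{i\in I_k}\ind\{s((X_{n+1},y);\D_{[n]\setminus I_k})\le s(Z_i;\D_{[n]\setminus I_k})\}}{m+1}.
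\end{equation}
Let $\bar P_\ell(y)$ be the average of the first $\ell$ of them. Suppressing the argument $X_{n+1}$, the modified cross-conformal set and the three sets of \citet{gr2025} are
\begin{align*}
\C{mod}&=\{y:\bar P_K(y)>\alpha\},&
\C{e}&=\{y:\textstyle\min_{\ell\in[K]}\bar P_\ell(y)>\alpha\},\\
\C{u}&=\{y:\bar P_K(y)>\alpha(2-U)\},&
\C{eu}&=\C{e}\cap\{y:P_1(y)>\alpha(2-U)\}.
\end{align*}
Each covers $Y_{n+1}$ with probability at least $1-2\alpha$. Define
\[
w(p)=(2-p/\alpha)_+,\qquad W_k(y)=w(P_k(y)),\qquad \bar W_\ell(y)=\frac1\ell\sum_{k=1}^\ell W_k(y).
\]
When the argument is omitted, it is $y=Y_{n+1}$. The truncated versions of $\C{u}$ and $\C{eu}$ are
\begin{equation}\label{eq:trunc}
\{y:\bar W_K(y)<U\}\qquad\text{and}\qquad
\{y:W_1(y)<U,\ \textstyle\max_{\ell\in[K]}\bar W_\ell(y)<1\}.
\end{equation}

\subsection{The unused part of the guarantee}
We measure instability by the variance that the random split induces in $W_1$:
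\[
v=\E\big[\Var(W_1\mid Z_1,\dots,Z_{n+1})\big].
\]
Since $0\le W_1\le2$ and $\E W_1\le2\alpha$, we always have $v\le4\alpha$. By \emph{stability} we mean $v\to0$, with no condition on the rate. Section~\ref{sec:size} gives a simple sufficient condition.

\begin{proposition}\label{prop:waste}
The sets $\C{mod}$, $\C{e}$, $\C{u}$, $\C{eu}$ and those in \eqref{eq:trunc} all have coverage at least $1-3\alpha/2-\sqrt v$.
\end{proposition}

One might hope to do better with a merging rule tailored to cross-conformal p-values. With many folds this fails, even for a much larger class of rules. Call $\hat C$ an \emph{out-of-fold rule} if the decision to include $y$ is a fixed function of the folds, the $n$ scores $s(Z_i;\D_{[n]\setminus I_{k(i)}})$, the $K$ scores $s((X_{n+1},y);\D_{[n]\setminus I_k})$ and independent randomness.

\begin{proposition}\label{prop:barrier}
Fix $\alpha<1/2$. For each $(K,m)$, let $\hat C\subseteq\C{mod}$ be an out-of-fold rule with coverage at least $1-2\alpha$ for all iid data and all symmetric scores. Apply it to iid data and a score that ignores $\D$ and is uniform on $(0,1)$. Then
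\[
\liminf_{K,m\to\infty}\pr(Y_{n+1}\in\hat C)\ge1-3\alpha/2 .
\]
\end{proposition}

\section{Boosted cross-conformal prediction}\label{sec:new}
For $\lambda\ge1$, define
\begin{align*}
\C{u-boost}_\lambda&=\{y:\lambda\bar W_K(y)<U\},\\
\C{eu-boost}_\lambda&=\{y:\lambda W_1(y)<U,\ \lambda\textstyle\max_{\ell\in[K]}\bar W_\ell(y)<1\}.
\end{align*}
These sets equal those in \eqref{eq:trunc} at $\lambda=1$ and shrink as $\lambda$ grows. Because $w(p)\ge2-p/\alpha$, every $\lambda\ge1$ gives
\begin{equation}\label{eq:incl}
\C{u-boost}_\lambda\subseteq\C{u}\subseteq\C{mod},\qquad
\C{eu-boost}_\lambda\subseteq\C{eu}\subseteq\C{e}\subseteq\C{mod}.
\end{equation}
We give two ways of choosing $\lambda$. Both fit $J\ge1$ additional models, each on $n-m$ training points. Neither involves $X_{n+1}$ or $y$, so $\lambda$ is computed once for all predictions.

\subsection{Boosting with exchangeable data}
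Let $I\subset[n]$ have size $m$. Rank its elements by decreasing score $s(Z_i;\D_{[n]\setminus I})$, breaking ties with iid uniform marks attached to the observations. If $i\in I$ has rank $r$, put $\omega_I(i)=w(r/(m+1))$.

Draw $m$-subsets $I_{K+1},\dots,I_{K+J}$ of $[n]$ uniformly, independently of each other and of the folds. We compare the rank of each of their points with its rank in its original fold:
\[
D_j=\frac1{2a}\sum_{i\in I_{K+j}}\big(\omega_{I_{K+j}}(i)-\omega_{I_{k(i)}}(i)\big)_+,\qquad \bar D=\frac1J\sum_{j=1}^JD_j .
\]
The boosting factor is
\[
\lex=\max\left\{1,\ \frac1{100}\left(\bar D+\frac{\log(20m)}{J}+\frac1{\sqrt a}\right)^{-1/2}\right\}.
\]

\begin{theorem}\label{thm:ex}
Let $\hat C$ be either boosted set with $\lambda=\lex$. It satisfies \eqref{eq:incl}, and for exchangeable data and all $K$, $m$ and $J$,
\[
\pr(Y_{n+1}\in\hat C)\ge1-2\alpha .
\]
If $\alpha$ is fixed, there are no ties, $m\to\infty$, $J/\log m\to\infty$ and $v\to0$, then
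\[
\pr(Y_{n+1}\in\hat C)\to1-2\alpha .
\]
\end{theorem}

The first statement has the same assumptions on the data and the score as the theorems of \citet{gr2025}. By Proposition~\ref{prop:waste}, the second statement fails for their sets.

The difficulty in the proof is that all fitted models omit the test point. For exchangeable data, an algorithm can be stable only when certain points are omitted, and $\bar D$ is then misleading if one of them is the test point. We show that there is a dichotomy. Either fewer than $0.9K$ of the $n+1$ points make the algorithm look stable, and the discreteness margin pays for them, or there is a true overshoot of order $\alpha$.

\subsection{Boosting with iid data}
For iid data we can estimate the overshoot itself, even when the algorithm is unstable. Choose an integer $h\ge1$ with $Kh\le m$, draw a uniform $h$-subset $H_k$ of each fold independently, and let $H=\bigcup_kH_k$. Given these sets, draw $I_{K+1},\dots,I_{K+J}$ independently and uniformly among the $m$-subsets of $[n]$ that contain $H$. For $k\in[K+J]$, let
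\[
q_k(z)=\frac{1+\sum_{i\in I_k\setminus H}\ind\{s(z;\D_{[n]\setminus I_k})\le s(Z_i;\D_{[n]\setminus I_k})\}}{m+1},
\qquad R(z)=\frac1J\sum_{j=1}^{J}w(q_{K+j}(z)).
\]
The function $R$ is a proxy for $\bar W_K$ that does not use the observations in $H$. However poor the proxy is,
\begin{equation}\label{eq:linear}
\min\{1,\lambda\bar W_K\}\le\ind\{\lambda R(Z_{n+1})\ge1\}+\lambda\bar W_K\,\ind\{\lambda R(Z_{n+1})<1\}.
\end{equation}
The right side is affine in $W_1,\dots,W_K$, so its mean can be estimated one fold at a time. For $k\in[K]$, put
\[
f_{k,\lambda}(z)=\ind\{\lambda R(z)\ge1\}+\lambda w(q_k(z))\ind\{\lambda R(z)<1\}-w\Big(q_k(z)+\frac h{m+1}\Big),
\]
and define
\[
\hat A(\lambda)=\frac1{Kh}\sum_{k=1}^K\sum_{i\in H_k}f_{k,\lambda}(Z_i),\qquad
\varepsilon=\sqrt{\frac{\log(2m)}h},\qquad \tau=\frac{Kh}a .
\]
A value $\lambda$ in the grid $\{h/j:j\in[h]\}$ is \emph{accepted} if $\hat A(\lambda)\le-3\lambda\varepsilon$. Let $\lid$ be the largest accepted value, or $1$ if there is none.

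\begin{theorem}\label{thm:iid}
Let the data be iid and $\lambda=\lid$. Both boosted sets satisfy \eqref{eq:incl} and have coverage at least $1-2\alpha$. If there are no ties, then
\[
1-2\alpha\le\pr\big(Y_{n+1}\in\C{u-boost}_{\lambda}\big)\le1-2\alpha+3\sqrt{\alpha\eta},
\]
where
\[
\eta=2\sqrt{v\left(\frac1K+\frac1J+\tau\right)}+2\tau+13\varepsilon .
\]
The same bounds hold for $\C{eu-boost}_\lambda$ with $\eta+\sqrt v$ in place of $\eta$.
\end{theorem}

Since $v\le4\alpha$, the following consequence is immediate.

\begin{corollary}\label{cor:iid}
Let the data be iid with no ties. Fix $\alpha$, let $m\to\infty$ with $K\log m=o(m)$, and take $h=\lceil\sqrt{m\log m/K}\rceil$ and $\lambda=\lid$.
\begin{enumerate}
\item[(i)] If $v\to0$, the coverage of both boosted sets tends to $1-2\alpha$, even with $J=1$ and $K$ fixed.
\item[(ii)] If $K,J\to\infty$, the coverage of $\C{u-boost}_\lambda$ tends to $1-2\alpha$ uniformly over distributions and symmetric scores.
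\end{enumerate}
\end{corollary}

In (ii) one can take $J=o(K)$, so the relative cost of the additional fits vanishes. In both cases there is asymptotically nothing left to remove: if $\hat C'\subseteq\hat C$ still has coverage at least $1-2\alpha$, where $\hat C$ is the boosted set, then $\pr(Y_{n+1}\in\hat C\setminus\hat C')\to0$.

\begin{remark}
The original cross-conformal set of level $\alpha$ is $\C{mod}$ at level $\alpha'=\alpha+(1-\alpha)(K-1)/(K+n)$. When $\alpha'\le1/2$, running our methods at level $\alpha'$ therefore also improves Theorem 4.9 of \citet{gr2025}, with the same guarantee $1-2\alpha'$.
\end{remark}

\begin{remark}[Sample sizes]\label{rem:size}
The constants were chosen to keep the proofs short. The factor $\lex$ equals one unless $a>10^8$, so the gain in Theorem~\ref{thm:ex} should be read asymptotically. For $\lid$, a gain should be expected only when $\varepsilon$ is small compared with $\alpha$. The validity proof allows Hoeffding's bound to be replaced by any sharper confidence bound with the same error probability. When the factor equals one, we recover the sets in \eqref{eq:trunc}.
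\end{remark}

\section{Size of the sets in regression}\label{sec:size}
Let $\mathcal Y=\mathbb R$ and $s((x,y);\D)=|y-\hat\mu_\D(x)|$. Consider iid data from a fixed distribution, with $K$ and $\alpha<1/2$ fixed and $m\to\infty$. Suppose that $\hat\mu_{\D_{[n]\setminus I_1}}(X_{n+1})-\mu^*(X_{n+1})\to0$ in probability for some function $\mu^*$, which need not be the regression function. Suppose also that $|Y-\mu^*(X)|$ has a continuous distribution function $F$ that is strictly increasing on $[0,\infty)$, and put $t_p=F^{-1}(1-p)$.

A set has \emph{limiting radius} $t$ if, for each $\delta>0$, with probability tending to one it lies between the intervals of radii $t-\delta$ and $t+\delta$ centered at $\mu^*(X_{n+1})$.

\begin{proposition}\label{prop:size}
In this setting $v\to0$. The limiting radius is $t_\alpha$ for $\C{mod}$ and $\C{e}$, and $t_{\alpha(2-U)}$ for $\C{u}$, $\C{eu}$ and the sets in \eqref{eq:trunc}. It is $t_{2\alpha}$ for both boosted sets, tuned as in the last part of Theorem~\ref{thm:ex} or as in Corollary~\ref{cor:iid}.
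\end{proposition}

For example, let $\alpha=0.1$ and let $Y-\mu^*(X)$ be standard normal and independent of $X$. The three radii, averaged over $U$, are $1.645$, $1.447$ and $1.282$. The boosted sets are thus about $11\%$ shorter in the limit than the smallest sets of \citet{gr2025}. Their limit is the shortest set with coverage $1-2\alpha$, and it no longer depends on $U$.

\section{Discussion}
The exchangeable and randomized variants of cross-conformal prediction can be shrunk until their coverage asymptotically meets their guarantee. Table~\ref{tab} summarizes the comparison. With many folds, the improvement requires information beyond the out-of-fold scores, and a few additional fits supply it.

Two questions remain. We do not know whether Corollary~\ref{cor:iid}(ii) has an analogue for fixed $K$ or for data that are only exchangeable. It would also be useful to find certificates that are effective at moderate sample sizes.

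\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline
Set & Coverage $\ge1-2\alpha$ for & Limiting coverage & Model fits\\
\hline
$\C{mod}$, $\C{e}$ & exchangeable data & $1-\alpha$ & $K$\\
$\C{u}$, $\C{eu}$, sets in \eqref{eq:trunc} & exchangeable data & $1-3\alpha/2$ & $K$\\
Boosted by $\lex$ & exchangeable data & $1-2\alpha$ & $K+J$, $J\gg\log m$\\
Boosted by $\lid$ & iid data & $1-2\alpha$ & $K+1$\\
\hline
\end{tabular}
\caption{The limiting coverage refers to the setting of Section~\ref{sec:size}.}\label{tab}
\end{table}

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Preliminary facts}
For a nonincreasing $\psi:[0,1]\to[0,\infty)$, let $\langle\psi\rangle=(m+1)^{-1}\sum_{r=1}^{m+1}\psi(r/(m+1))$. The rank of the test score is uniform after random tie-breaking. Hence $\E\psi(P_1)\le\langle\psi\rangle$, with equality if there are no ties. We will use
\begin{equation}\label{eq:riemann}
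\int_0^1\psi-\frac{\psi(0)}{m+1}\le\langle\psi\rangle\le\int_0^1\psi,
\qquad \int_0^1\min\{1,\lambda w\}=2\alpha-\frac\alpha{2\lambda}\quad(\lambda\ge1).
\end{equation}
If $\theta$ is the fractional part of $2a$, then $\sum_{r\ge1}(2a-r)_+=2a^2-a+\theta(1-\theta)/2$. This gives the discreteness margin:
\begin{equation}\label{eq:margin}
2\alpha-\frac1{m+1}\le\langle w\rangle\le2\alpha-\frac{1-1/(8a)}{m+1}.
\end{equation}

The next lemma is a conditional form of the exchangeable and randomized Markov inequality of \citet{rm2026}.

\begin{lemma}\label{lem:markov}
Let $\lambda\in\{1,\lex,\lid\}$. The miscoverage of $\C{u-boost}_\lambda$ equals $\E\min\{1,\lambda\bar W_K\}$. The miscoverage of each boosted set lies between $\E\min\{1,\lambda W_1\}$ and $\E\min\{1,\lambda\bar W_K\}$.
\end{lemma}
\begin{proof}
Integrating out $U$ gives the first claim and the lower bound for $\C{eu-boost}_\lambda$. It remains to prove the upper bound for that set.

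The factor $\lambda$ does not depend on the labels of the folds, so the variables $E_k=\lambda W_k$ are exchangeable. Condition on their unordered values. Let $\ell^*$ be the largest $\ell\in[K]$ with $E_1+\dots+E_\ell\ge\ell$, or $0$ if there is none. For $\ell\ge1$, the event $\{\ell^*=\ell\}$ is invariant under permutations of $E_1,\dots,E_\ell$. Thus $\pr(\ell^*=\ell)\le\E[E_1;\ell^*=\ell]$. The conditional miscoverage is
\[
\pr(\ell^*\ge1)+\E[E_1;\ell^*=0]\le\E E_1=\lambda\bar W_K,
\]
and it is also at most one.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $1\le r\le M<n$, let $I$ be a uniform $M$-subset of $[n]$, and let $S$ be a uniform $r$-subset of $I$. For any real function $f$,
\[
\Var\big(\E[f(I)\mid S]\big)\le\frac{r(n-M)}{M(n-r)}\Var f(I).
\]
\end{lemma}
\begin{proof}
Reveal the elements of $I$ in random order, and let $d_1,\dots,d_M$ be the martingale increments of $f(I)$. Suppose that $j-1$ elements have been revealed, and compare two distinct candidates $i,i'$ for the next one. Sets containing both contribute equally to the two conditional means. The difference of these means is therefore $(n-M)/(n-j)$ times the average of $f(G\cup\{i\})-f(G\cup\{i'\})$ over the $(M-1)$-sets $G$ that avoid $i,i'$ and contain the revealed elements. It follows that
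\[
\E d_j^2=\frac{(n-M)^2}{2(n-j)(n-j+1)}\,\gamma_j .
\]
Here $\gamma_j$ is the second moment of the conditional mean of $f(G\cup\{i\})-f(G\cup\{i'\})$ given $i$, $i'$ and $j-1$ random elements of $G$, for a uniform triple $(i,i',G)$. By Jensen's inequality, $\gamma_j$ is nondecreasing in $j$. Since $\sum_{j\le r}[(n-j)(n-j+1)]^{-1}=r/(n(n-r))$, comparing $\sum_{j\le r}\E d_j^2$ with $\sum_{j\le M}\E d_j^2$ proves the claim.
\end{proof}

\subsection{Proofs for Section~\ref{sec:known}}
\begin{proof}[Proof of Proposition~\ref{prop:waste}]
The average $\bar W_K$ minimizes $c\mapsto\sum_k(W_k-c)^2$. Comparing it with $c=\E[W_1\mid Z_1,\dots,Z_{n+1}]$ gives
\begin{equation}\label{eq:v}
\E(W_1-\bar W_K)^2\le v.
\end{equation}
By \eqref{eq:incl}, Lemma~\ref{lem:markov} and \eqref{eq:riemann}, each miscoverage is at most
$\E\min\{1,\bar W_K\}\le\E\min\{1,W_1\}+\sqrt v\le3\alpha/2+\sqrt v$.
\end{proof}

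\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Let $\rho(u)$ be the probability of exclusion when the $n$ out-of-fold scores are iid uniform and all $K$ test scores equal $1-u$. We must show that $\int_0^1\rho\le3\alpha/2+o(1)$.

Fix $\kappa\in(0,1/2)$ so small that $(2+b)\alpha<1$, where $b=\kappa/2-\kappa^2$. Let $g$ equal $1$ on $[0,\alpha]\cup(2\alpha,(2+b)\alpha]$, equal $1-\kappa$ on $(\alpha,2\alpha]$, and vanish elsewhere. Then
\[
\beta:=\int_0^1 g=\alpha(2-\kappa+b),\qquad \int_0^1(u-\alpha)g(u)\,du=\alpha^2(b^2/2-\kappa^2)<0 .
\]
Let $G$ be the distribution function with density $g/\beta$.

We build a second iid problem. Each observation is \emph{unstable} with probability $\beta$. Independently, it carries a variable $u$ with density $(1-g)/(1-\beta)$ on $[0,1]$ and two uniform variables $\Theta,\Theta'$, all three independent. The score of a stable point is $1-u$. The score of an unstable point is
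\[
1-G^{-1}\Big(\big(\Theta+\textstyle\sum_{Z_i\in\D}\Theta_i'\big)\bmod1\Big).
\]
This score is symmetric in $\D$. The shifts $\zeta_k=\sum_{i\in[n]\setminus I_k}\Theta'_i\bmod1$ are iid uniform. Indeed, they arise from the $K$ independent fold sums through the nonsingular integer matrix with zero diagonal and ones elsewhere, so all their nontrivial joint Fourier coefficients vanish. Given the shifts and the test point, the $n$ out-of-fold scores are iid uniform.

A stable test point is therefore excluded with probability $\rho(u)$. For an unstable test point, $P_1,\dots,P_K$ are iid with mean at most $\int u\,dG(u)+1/(m+1)$. As $\int u\,dG(u)<\alpha$, Chebyshev's inequality shows that this point is excluded from $\C{mod}$, and so from $\hat C$, with probability tending to one. Validity in the second problem gives $\beta+\int_0^1\rho(1-g)\le2\alpha+o(1)$, that is,
\[
\kappa\int_\alpha^{2\alpha}\rho+\int_{(2+b)\alpha}^1\rho\le\alpha(\kappa/2+\kappa^2)+o(1).
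\]
Divide by $\kappa$ and bound $\rho$ by one on the rest of $[0,1]$. We obtain $\int_0^1\rho\le\alpha(3/2+\kappa+b)+o(1)$, and $\kappa$ can be arbitrarily small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ex}}
If $a\le10^8$, then $\lex=1$, and validity follows from Lemma~\ref{lem:markov} and \eqref{eq:margin}. Assume that $a>10^8$, so that $m>10^8$ too.

\paragraph{Step 1: a finite population.}
Attach a mark to the test point as well. By exchangeability, we may apply an independent uniform permutation to the marked observations and condition on their values before the permutation. This leaves a fixed population indexed by $[N]$, where $N=n+1$. The test index $t$ is uniform, and the folds and additional sets are drawn from $[N]\setminus\{t\}$.

For an $(m+1)$-set $B\subset[N]$, rank its elements with the model fitted to $[N]\setminus B$. If $i\in B$ has rank $r$, put $V(i,B)=w(r/(m+1))$. Then $W_k\le V(t,I_k\cup\{t\})$. Let $\pr_i$ and $\E_i$ refer to a uniform $B$ containing $i$. Under $\E_i$ we write $V$ for $V(i,B)$, and we put $\bar V_i=\E_iV$. Every rank occurs once in every $B$. Consequently, for a family $\F$ of $(m+1)$-sets and a nondecreasing $\phi\ge0$,
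\begin{equation}\label{eq:count}
\frac1N\sum_{i=1}^N\E_i[\phi(V);\F]=\pi(\F)\,\langle\phi\circ w\rangle,
\end{equation}
where $\pi$ is the uniform distribution on $(m+1)$-sets. In particular, \eqref{eq:margin} gives
\begin{equation}\label{eq:mean}
\frac1N\sum_i\bar V_i=\langle w\rangle\le2\alpha-\frac{0.99}m .
\end{equation}

\paragraph{Step 2: what the additional fits certify.}
Define the instability seen from $t$, and a corresponding factor, by
\[
e_t=\frac1{\alpha m}\min_{c\in[0,2]^N}\E_t\sum_{i\in B\setminus\{t\}}|V(i,B)-c(i)|,
\qquad
\lambda_t=\max\Big\{1,\big[1000(e_t+a^{-1/2})\big]^{-1/2}\Big\}.
\]
Let $c_t$ attain the minimum.

Given $t$ and the folds, the $D_j$ are iid with some mean $d$. They lie in $[0,1]$ by \eqref{eq:margin}. Since $\exp(-x)\le1-x/2$ on $[0,1]$, we have $\E\exp(-J\bar D)\le\exp(-Jd/2)$. Markov's inequality then gives
\begin{equation}\label{eq:chernoff}
d\le2\bar D+2\log(20m)/J
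\end{equation}
with probability at least $1-1/(20m)$.

Take $c(i)=\omega_{I_{k(i)}}(i)$ for $i\ne t$, and let $I$ be a uniform $m$-subset of $[N]\setminus\{t\}$. The sum $\sum_{i\in I}\omega_I(i)$ is the same for all $I$, including the folds. Hence $\sum_{i\in I}(\omega_I(i)-c(i))$ has mean zero, and $\E\sum_{i\in I}|\omega_I(i)-c(i)|=4ad$. Inserting $t$ raises each rank by at most one, so telescoping gives $\sum_{i\in I}|V(i,I\cup\{t\})-\omega_I(i)|\le2$. Thus
\[
e_t\le\frac{4ad+2}{\alpha m}\le5d+\frac3a .
\]
On the event \eqref{eq:chernoff}, this implies $\lex\le\lambda_t$. By Lemma~\ref{lem:markov} and Jensen's inequality given $t$, it suffices to prove
\begin{equation}\label{eq:goal}
\Sigma:=\frac1N\sum_{t=1}^N\min\{1,\lambda_t\bar V_t\}\le2\alpha-\frac1{20m}.
\end{equation}

\paragraph{Step 3: points with small $e_t$ must agree with each other.}
Let $T\subset[N]$ satisfy $0.9K\le|T|\le n$ and $e_t\le e_*$ for all $t\in T$. Note that $|T|\ge2$. Put
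\[
x=|T|/K,\qquad M=|B\cap T|,\qquad \F=\{B:M\ge x/2\}.
\]
For $i\notin T$, the variable $M$ is hypergeometric with mean $x$ under $\pr_i$, and $p=\pr_i(\F)$ does not depend on $i$. For $i\in T$ it is stochastically larger, so $\pi(\F)\ge p$. With $\nu_i=\E_i[V\mid\F]$, we claim that
\begin{equation}\label{eq:agree}
\frac1N\sum_{i\notin T}\E_i[(V-\nu_i)_+;\F]=\frac1N\sum_{i\notin T}\E_i[(\nu_i-V)_+;\F]\le8\alpha e_* .
\end{equation}

The equality holds term by term. For the inequality, let $\delta_i=\E_i\sum_{t\in B\cap T}|V-c_t(i)|$. Counting the triples $(i,t,B)$ in two ways gives
\[
\frac1N\sum_{i\notin T}\delta_i\le\frac{|T|\,\alpha m e_*}N\le x\alpha e_* .
\]
Let $g_i$ be the average of $|c_t(i)-c_{t'}(i)|$ over distinct $t,t'\in T$. Given $M$, the set $B\cap T$ is a uniform $M$-subset of $T$. Applying the triangle inequality to its pairs yields $\delta_i\ge(g_i/2)\,\E_i[M;M\ge2]$. For any $t\in T$,
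\[
\E_i[M;M\ge2]=x\,\pr_i(M\ge2\mid t\in B)\ge x\left(1-\exp\Big\{-\frac{(|T|-1)(m-1)}{n-1}\Big\}\right)\ge\frac x3,
\]
because $|T|-1\ge0.45K$. Hence $g_i\le6\delta_i/x$.

Let $\bar c_i$ be the average of $c_t(i)$ over $T$. On $\F$,
\[
|V-\bar c_i|\le\frac1M\sum_{t\in B\cap T}\big(|V-c_t(i)|+|c_t(i)-\bar c_i|\big),
\]
so $\E_i[|V-\bar c_i|;\F]\le2\delta_i/x+g_i\le8\delta_i/x$. Finally, $|V-\bar c_i|$ dominates $(V-\nu_i)_+$ if $\nu_i\ge\bar c_i$, and dominates $(\nu_i-V)_+$ otherwise. This proves \eqref{eq:agree}.

\paragraph{Step 4: three cases.}
Let $n_+$ be the number of indices with $\lambda_t>1$. All of them have $e_t<10^{-3}$.

\emph{Case 1: $n_+<0.9K$.} By \eqref{eq:mean}, $\Sigma\le\langle w\rangle+n_+/N\le2\alpha-0.09/m$.

\emph{Case 2: $0.9K\le n_+<K\sqrt a$.} Let $T$ consist of $\lceil0.9K\rceil$ of these indices. Then $x\in[0.9,1]$, $\F=\{M\ge1\}$, and $p\ge1-\exp(-0.9)>0.59$. For $i\notin T$ we have $\bar V_i\ge p\nu_i$, and so
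\[
(\bar V_i-1)_+\ge\frac1p\,\E_i[(pV-1)_+;\F]-\E_i[(V-\nu_i)_+;\F].
\]
Apply \eqref{eq:count} with $\phi(u)=(pu-1)_+$. The indices in $T$ contribute at most $|T|/N\le1/m$ to its left side. Using $\pi(\F)\ge p$, \eqref{eq:riemann} and \eqref{eq:agree}, we obtain
\[
\frac1N\sum_i(\bar V_i-1)_+\ge\frac{\alpha(2p-1)^2}{2p}-\frac1{m+1}-\frac1{pm}-0.008\alpha
\ge0.019\alpha-\frac3m\ge\frac\alpha{100}.
\]
Since $n_+/N\le\sqrt a/m\le2\alpha/\sqrt a\le\alpha/100$,
\[
\Sigma\le\frac1N\sum_i\min\{1,\bar V_i\}+\frac{n_+}N\le\langle w\rangle\le2\alpha-\frac{0.99}m .
\]

\emph{Case 3: $n_+\ge K\sqrt a$.} Let $T$ consist of the $\lceil K\sqrt a\rceil$ indices with the smallest $e_t$. Put $e_*=\max_{t\in T}e_t$ and $\lambda=[1000(e_*+a^{-1/2})]^{-1/2}$. Then $1<\lambda\le a$, and $\lambda_i\le\lambda$ for $i\notin T$. The variance of $M$ is at most $x$, and $x\ge\sqrt a$. Chebyshev's inequality gives $1-p\le4/\sqrt a$, and hence $1/p\le1+8/\sqrt a$.

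For $i\notin T$, the identity $\bar V_i=p\nu_i+\E_i[V;\F^c]$ implies
\[
\min\{1,\lambda\bar V_i\}\le\frac1p\,\E_i[\min\{1,\lambda V\};\F]+\lambda\E_i[(\nu_i-V)_+;\F]+\lambda\E_i[V;\F^c].
\]
Sum over $i\notin T$, and use \eqref{eq:count}, \eqref{eq:riemann}, \eqref{eq:agree} and $|T|/N\le2\alpha/\sqrt a$:
\begin{align*}
\Sigma&\le\frac{2\alpha}{\sqrt a}+\frac1p\Big(2\alpha-\frac\alpha{2\lambda}\Big)+8\lambda\alpha e_*+2\lambda\alpha(1-p)\\
&\le2\alpha-\frac\alpha{2\lambda}+26\lambda\alpha\,(e_*+a^{-1/2})
\le2\alpha-\frac\alpha{4\lambda}\le2\alpha-\frac1{4(m+1)} .
\end{align*}
Thus \eqref{eq:goal} holds in all three cases, and validity is proved.

\paragraph{Step 5: the limit.}
Suppose that there are no ties, and let $i$ be uniform on $I_{K+1}$. For both $I=I_{K+1}$ and $I=I_{k(i)}$, the pair $(i,I\cup\{t\})$ has the law of $(t,I_1\cup\{t\})$. Moreover, $|\omega_I(i)-V(i,I\cup\{t\})|\le1/a$. Averaging over the population as well, we get $\E|\omega_I(i)-\bar V_i|\le\sqrt v+1/a$ for both choices of $I$. Hence $\E\bar D\le(\sqrt v+1/a)/\alpha\to0$, and $\lex\to\infty$ in probability. By Lemma~\ref{lem:markov} and \eqref{eq:riemann}, for each fixed $L\ge1$ the miscoverage is at least
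\[
\E\min\{1,LW_1\}-\pr(\lex<L)=2\alpha-\frac\alpha{2L}-o(1).
\]
Letting $L\to\infty$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:iid}}
Let $Q$ be the law of one observation. We regard $P_k$ and $W_k$ as functions of the test point. The notation $Qf$ means the integral over the test point, with the training data and index sets fixed. Put
\[
\Phi(\lambda)=Q\min\{1,\lambda\bar W_K\},\qquad\beta=Q\bar W_K\le2,\qquad A(\lambda)=\frac1K\sum_{k=1}^KQf_{k,\lambda}.
\]
For $k\le K$ we have $q_k\le P_k\le q_k+h/(m+1)$, and the values of $w$ at the two ends differ by at most $h/a\le\tau$. The two sides of \eqref{eq:linear} differ by at most $\lambda|R-\bar W_K|$. Therefore
\begin{equation}\label{eq:A}
\Phi(\lambda)-\beta\le A(\lambda)\le\Phi(\lambda)-\beta+\lambda\big(Q|R-\bar W_K|+\tau\big).
\end{equation}

\paragraph{Validity.}
The function $f_{k,\lambda}$ takes values in $[-1,2\lambda]$ and does not depend on the observations in $H_k$. Condition on the index sets and on the other observations. By Hoeffding's inequality, the average of $f_{k,\lambda}$ over $H_k$ deviates from $Qf_{k,\lambda}$ by more than $3\lambda\varepsilon$, in a given direction, with probability at most $\exp(-2h\varepsilon^2)=1/(4m^2)$. There are $Kh\le m$ pairs $(k,\lambda)$. Each of the events
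\[
\mathcal E_1=\{A(\lambda)\le\hat A(\lambda)+3\lambda\varepsilon\text{ on the grid}\},\qquad
\mathcal E_2=\{\hat A(\lambda)\le A(\lambda)+3\lambda\varepsilon\text{ on the grid}\}
\]
thus has probability at least $1-1/(4m)$.

On $\mathcal E_1$, every accepted $\lambda$ satisfies $\Phi(\lambda)\le\beta$ by \eqref{eq:A}. The inequality $\Phi(1)\le\beta$ always holds. By Lemma~\ref{lem:markov} and \eqref{eq:margin}, the miscoverage is at most
\[
\E\Phi(\lid)\le\E\beta+\frac1{4m}\le2\alpha-\frac7{8(m+1)}+\frac1{4m}\le2\alpha .
\]

\paragraph{The selected factor leaves little unused.}
Let $\Delta=Q|R-\bar W_K|+\tau+6\varepsilon$, and write $\lid=h/j$. If $j\ge2$, then $\lambda'=h/(j-1)$ was not accepted. On $\mathcal E_2$, \eqref{eq:A} then gives $\Phi(\lambda')\ge\beta-\lambda'\Delta$. Since $\Phi(\lambda)/\lambda$ is nonincreasing and $\lid/\lambda'=1-\lid/h$,
\[
\Phi(\lid)\ge\beta-\lid(\Delta+2/h).
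\]
This also holds for $j=1$, when the right side is nonpositive. Fix $L\ge1$. Distinguishing $\lid\le L$ from $\lid>L$, we find that on $\mathcal E_2$,
\begin{equation}\label{eq:unused}
\beta-\Phi(\lid\wedge L)\le L(\Delta+2/h)+(\beta-\Phi(L))_+ .
\end{equation}

Let $g_L=w-\min\{1,Lw\}$, whose integral is $\alpha/(2L)$. By concavity, $\beta-\Phi(L)\le K^{-1}\sum_kQg_L(P_k)$. With no ties, $Q(P_k\le u)$ is distributed as the $\lfloor u(m+1)\rfloor$-th order statistic of $m$ uniform variables, for $0<u<1$, the zeroth being $0$. Hence
\[
\E|Q(P_k\le u)-u|\le\frac1{2\sqrt m}+\frac1{m+1}\le\frac1{\sqrt m}.
\]
The function $g_L$ is Lipschitz and has total variation at most $3$. Integration by parts gives
\begin{equation}\label{eq:g}
\E\big|Qg_L(P_k)-\alpha/(2L)\big|\le3/\sqrt m .
\end{equation}
Now take expectations in \eqref{eq:unused}. Its left side is at most $2$ outside $\mathcal E_2$, and $\E\beta\ge2\alpha-1/(m+1)$ by \eqref{eq:margin}. The terms $2/h$, $3/\sqrt m$, $1/(2m)$ and $1/(m+1)$ sum to at most $7\varepsilon$. We conclude that
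\begin{equation}\label{eq:lower}
\E\Phi(\lid\wedge L)\ge2\alpha-\frac\alpha{2L}-L\big(\E|R(Z_{n+1})-\bar W_K|+\tau+13\varepsilon\big).
\end{equation}

\paragraph{The proxy is accurate.}
Condition on $Z_1,\dots,Z_{n+1}$. For an $m$-set $I\subset[n]$, let $f(I)$ be $w$ applied to the p-value \eqref{eq:p} at $y=Y_{n+1}$, with $I$ in place of $I_k$. Let $\sigma^2$ be the variance of $f(I)$ for uniform $I$, so that $\E\sigma^2=v$. The variable $\tilde R=J^{-1}\sum_jf(I_{K+j})$ is within $\tau$ of $R(Z_{n+1})$ and has the same conditional mean as $\bar W_K$.

The set $H$ is a uniform $Kh$-subset of the uniform $m$-set $I_{K+j}$, and the sets $I_{K+j}$ are independent given $H$. Lemma~\ref{lem:sample} gives
\[
\Var\tilde R\le\sigma^2(1/J+Kh/m)\le\sigma^2(1/J+\tau).
\]
Next, $I_1$ is a uniform $m$-subset of $[n]\setminus I_2$. The same lemma with $M=n-m$ and $r=m$ gives $\Var(\E[f(I_2)\mid I_1])\le\sigma^2/(K-1)^2$. The covariance of $f(I_1)$ and $f(I_2)$ is thus at most $\sigma^2/(K-1)$, and $\Var\bar W_K\le2\sigma^2/K$. Removing the conditioning, we get
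\[
\E|R(Z_{n+1})-\bar W_K|\le\tau+2\sqrt{v(1/K+1/J+\tau)} .
\]

\paragraph{Conclusion.}
By Lemma~\ref{lem:markov} and \eqref{eq:lower}, the miscoverage of $\C{u-boost}_{\lid}$ is at least $2\alpha-\alpha/(2L)-L\eta$. If $\eta\le\alpha/2$, the choice $L=\sqrt{\alpha/(2\eta)}$ makes this $2\alpha-\sqrt{2\alpha\eta}$. If $\eta>\alpha/2$, the asserted upper bound on coverage exceeds one.

For $\C{eu-boost}_{\lid}$, Lemma~\ref{lem:markov} and \eqref{eq:v} bound the miscoverage from below by
\[
\E\min\{1,(\lid\wedge L)W_1\}\ge\E\Phi(\lid\wedge L)-L\sqrt v .
\]
The same argument therefore applies with $\eta+\sqrt v$.\qed

\subsection{Proof of Proposition~\ref{prop:size}}
In each fold, the proportion of points with $|\hat\mu_{\D_{[n]\setminus I_k}}(X_i)-\mu^*(X_i)|>\delta$ tends to zero in mean, for every $\delta>0$. By the Glivenko--Cantelli theorem and the continuity of $F$, the empirical distribution function of the residuals in the fold converges uniformly to $F$ in probability. Writing $p^*(y)=1-F(|y-\mu^*(X_{n+1})|)$, we obtain
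\begin{equation}\label{eq:unif}
\max_k\sup_y|P_k(y)-p^*(y)|\to0\quad\text{in probability}.
\end{equation}
In particular, $v\le\E[(W_1-w(p^*(Y_{n+1})))^2]\to0$. Substituting \eqref{eq:unif} into the definitions of the sets in Section~\ref{sec:known} gives their limiting radii.

Step 5 of the proof of Theorem~\ref{thm:ex} shows that $\lex\to\infty$ in probability. For $\lid$, fix $L>1$ and take grid values $\lambda$ tending to $L$. By \eqref{eq:v} and \eqref{eq:g},
\[
\Phi(\lambda)-\beta\le-Qg_\lambda(P_1)+(\lambda+1)Q|\bar W_K-W_1|=-\frac\alpha{2L}+o_P(1).
\]
If there are ties, the last equality follows from \eqref{eq:unif} instead of \eqref{eq:g}, since $p^*(Y_{n+1})$ is uniform and $g_\lambda$ is Lipschitz. The bound on the proxy does not use the absence of ties, so $\E\Delta\to0$. By \eqref{eq:A} and the event $\mathcal E_2$, the value $\lambda$ is accepted with probability tending to one. Hence $\lid\to\infty$ in probability as well.

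Fix $\delta>0$. By \eqref{eq:unif}, there is $c>0$ such that the following holds for all $k$ with probability tending to one: $W_k(y)=0$ whenever $|y-\mu^*(X_{n+1})|\le t_{2\alpha}-\delta$, and $W_k(y)\ge c$ whenever $|y-\mu^*(X_{n+1})|\ge t_{2\alpha}+\delta$. Points of the first kind belong to both boosted sets. Points of the second kind belong to neither once the factor exceeds $1/c$.\qed

\end{document}
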